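# Breaking the One-Half Barrier for MAP Inference in Determinantal Point Processes: A Rounding Algorithm and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unconstrained log-determinant maximization, the standard objective for maximum a posteriori (MAP) inference in determinantal point processes. Since 2012, its best approximation ratio has been 1/2, which is inherited from general submodular maximization and is optimal in that generality. We show that determinants admit a better ratio. After a Cayley transform of the kernel, we bound the objective from above, and a continuous extension of it from below, by quadratic functions built on one weighted graph. Semidefinite rounding then gives a polynomial-time 3/5-approximation, whatever the condition number. We also prove that, under the Unique Games Conjecture, a ratio of 0.773 is hard to achieve even for nonnegative objectives. Finally, we extend the 3/5 guarantee to strongly Rayleigh distributions.

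**Key words:** Determinantal Point Process; MAP Inference; Submodular Maximization; Semidefinite Rounding; Strongly Rayleigh Distribution.

## 1. Introduction

Determinantal point processes (DPPs) are a standard model of diverse subsets in machine learning (Kulesza and Taskar 2012). Given a positive definite kernel $L\in\mathbb Q^{n\times n}$, the DPP draws $S\subseteq[n]$ with probability proportional to the principal minor $\det L_S$. On the logarithmic scale, finding its most likely subset is the log-determinant maximization problem

$$
\text{(LDM)}\qquad f^*:=\max_{S\subseteq[n]}f(S),\qquad f(S):=\log\det L_S,\qquad f(\emptyset):=0. \tag{1}
$$

Note that (i) $f$ is submodular but need not be monotone; (ii) a multiplicative guarantee requires a sign condition, as Proposition 1 shows; and (iii) the customary condition is $f\ge0$, whereas our algorithm needs only $\det L\ge1$.

The best known ratio for LDM is 1/2, and the algorithms attaining it use only submodularity. This paper settles the question of whether a polynomial-time algorithm can achieve a better constant.

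### 1.1. Relevant Literature

Earlier work falls into three groups: multiplicative guarantees, additive guarantees, and hardness.

**Multiplicative Guarantees:** Gillenwater et al. (2012) introduced the softmax extension and obtained the ratio 1/4. The double greedy algorithm of Buchbinder et al. (2015), first presented in 2012, achieves 1/2 for every nonnegative submodular function. Bian et al. (2019) and Niazadeh et al. (2020) obtained 1/2 for continuous functions that include the softmax extension. For general submodular functions, a better constant requires exponentially many value queries (Feige et al. 2011).

**Additive Guarantees:** Nikolov (2015) approximated the largest minor of order $k$ within a factor $e^{k+o(k)}$. Bansal and Xu (2026) and Sun and Vondrák (2026) treat partition constraints. For LDM, Nikolov's result gives an additive error $O(n)$, which can be much larger than $f^*$.

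**Hardness:** Ohsaka (2022) proved that a ratio above 4/5 is NP-hard, leaving a gap between 1/2 and 4/5. That result is stated without a sign condition. Table 1 compares these bounds with ours.

**Table 1. Approximability of LDM**

| | Result | Ratio | Condition |
|---|---|---|---|
| Literature | Softmax (Gillenwater et al. 2012) | 1/4 | $f\ge0$ |
| | Double greedy (Buchbinder et al. 2015) | 1/2 | $f\ge0$ |
| | NP-hardness (Ohsaka 2022) | 4/5 | none |
| This paper | Algorithm 1 | **3/5** | $\det L\ge1$ |
| | Unique Games hardness | **0.773** | even if $f\ge0$ |

### 1.2. Summary of Contributions

(i) We derive two quadratic bounds for the log-determinant. They share their linear term and, up to a constant factor, their graph. Their remaining terms depend only on the spectrum of $L$.

(ii) We give a randomized polynomial-time algorithm whose output satisfies $\mathbb E f(\widehat S)\ge\frac35f^*+\frac15\log\det L$ for every $L\succ0$.

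(iii) Under the Unique Games Conjecture, we rule out the ratio 0.773 for nonnegative objectives, unless NP $\subseteq$ BPP.

(iv) We extend the algorithm to strongly Rayleigh distributions.

*Organization:* Section 2 derives the quadratic bounds. Section 3 presents the algorithm, Section 4 the hardness results, and Section 5 the extension. Section 6 concludes. Technical proofs are in Appendix A.

*Notation:* Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\operatorname{Diag}(y)$ has diagonal $y$, and $\operatorname{diag}(A)$ is the diagonal of $A$. Scalar functions act on symmetric matrices through their eigenvalues. The sign vector $\sigma\in\{\pm1\}^n$ of a set $S$ equals $+1$ exactly on $S$. Decimal coefficients are exact.

## 2. Cayley Reformulation and Quadratic Bounds

In this section, we move LDM to the cube $[-1,1]^n$ and compare it with a weighted cut problem.

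### 2.1. Reformulation over the Cube

Define

$$
M:=(L-I)(L+I)^{-1},\qquad g(y):=\log\det\big(I+\operatorname{Diag}(y)M\big),\quad y\in[-1,1]^n .
$$

The matrix $M$ is symmetric with $\|M\|<1$, so the determinant is positive throughout the cube. Up to a constant and a change of variables, $g$ is the softmax extension of Gillenwater et al. (2012), who also observed that it can be rounded without loss.

**Lemma 1.** *(i) If $\sigma$ is the sign vector of $S$, then $f(S)=g(\sigma)-\log\det(I-M)$.*

*(ii) Given $y\in[-1,1]^n$, one can find $\widehat\sigma\in\{\pm1\}^n$ with $g(\widehat\sigma)\ge g(y)$ by evaluating $2n$ determinants.*

*Proof.* Let $P=(I+\operatorname{Diag}(\sigma))/2$. Since $I-M=2(L+I)^{-1}$, we have

$$
I+\operatorname{Diag}(\sigma)M=\big(I+P(L-I)\big)(I-M).
$$

The first factor has determinant $\det L_S$, which proves (i). For (ii), $e^g$ is affine in each coordinate, so we can move the coordinates one at a time to the better endpoint. $\square$

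Lemma 1 suggests two regimes. When $M$ is small, $g(\sigma)$ is close to $\sum_iM_{ii}\sigma_i-\frac12\sum_{i,j}M_{ij}^2\sigma_i\sigma_j$, a Max-Cut objective with a linear term. When $M$ is large, this expansion fails. However, rounding $y=0$ then already exceeds $\frac12\log\det L$ by at least $-\frac12\log\det(I-M^2)$. We will use this surplus to pay for the error of a quadratic model.

### 2.2. Quadratic Bounds

**Definition 1.** For $s\in[0,1)$ and $q:=1+s$, let

$$
\begin{aligned}
\omega(s)&:=0.175\,q+0.425/q,\\
\kappa_-(s)&:=-0.32s-0.04s^2,\\
\kappa_+(s)&:=-0.3\log q+0.19375(q^2-1)+0.10625(1-q^{-2})-0.425s .
\end{aligned}
$$

Further, let

$$
a:=\operatorname{diag}\big(M\,\omega(M^2)\big),\qquad
\operatorname{cut}(\sigma):=\sum_{i\ne j}M_{ij}^2\,\frac{1-\sigma_i\sigma_j}{2}.
$$

Both $a$ and the edge weights are rational and computable in polynomial time.

Let $s_1,\dots,s_n$ be the eigenvalues of $M^2$, and put $z_\theta(x,s):=(x-1-\theta^2s)/(2\theta)$. The next lemma expresses every quantity of interest through scalars. It squares the determinant, as in the linx bound of Anstreicher (2020), and couples two eigenbases, as in Hoffman and Wielandt (1953).

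**Lemma 2.** *Fix $\sigma\in\{\pm1\}^n$ and $\theta\in(0,1]$. There are $x_1,\dots,x_n>0$ and a doubly stochastic matrix $\Pi$ such that, with $z_{ij}:=z_\theta(x_i,s_j)$,*

$$
g(\theta\sigma)=\tfrac12\sum_i\log x_i,\qquad
a^\top\sigma=\sum_{i,j}\Pi_{ij}\,\omega(s_j)z_{ij},\qquad
\operatorname{cut}(\sigma)=\sum_{i,j}\Pi_{ij}(s_j-z_{ij}^2).
$$

*Moreover, $|\sqrt{x_i}-1|\le\theta\sqrt{\bar s_i}$, where $\bar s_i:=\sum_j\Pi_{ij}s_j$.*

*Proof.* Let $D=\operatorname{Diag}(\sigma)$. Take an orthonormal eigenbasis $(u_i)$ of $D+\theta M$ with eigenvalues $\xi_i$, and an orthonormal eigenbasis $(v_j)$ of $M^2$ with eigenvalues $s_j$. Set $x_i=\xi_i^2$ and $\Pi_{ij}=(u_i^\top v_j)^2$. The first identity follows from $\det(I+\theta DM)=|\det(D+\theta M)|$.

Next, let

$$
Z:=\frac{DM+MD}{2}=\frac{(D+\theta M)^2-I-\theta^2M^2}{2\theta}.
$$

Then $u_i^\top Zv_j=z_{ij}\,u_i^\top v_j$. The other two identities follow because $a^\top\sigma=\operatorname{tr}(Z\omega(M^2))$ and $\operatorname{cut}(\sigma)=\operatorname{tr}M^2-\|Z\|_F^2$. Finally,

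$$
\theta\sqrt{\bar s_i}=\|\theta Mu_i\|=\|\xi_iu_i-Du_i\|\ge\big||\xi_i|-1\big| . \qquad\square
$$

For $x>0$ and $s\in[0,1)$, define

$$
\begin{aligned}
F(x,s)&:=\tfrac12\log x-\omega(s)z-\tfrac12(s-z^2)-\kappa_-(s), && z=z_{0.6}(x,s),\\
G(x,s)&:=\omega(s)z+0.425(s-z^2)+\kappa_+(s)-0.3\log x, && z=z_1(x,s).
\end{aligned}
$$

**Lemma 3.** *We have $F(x,s)\ge0$ whenever $x\ge(1-0.6\sqrt s)^2$. For each $x\le1$, the function $F(x,\cdot)$ is convex.*

*Proof.* See Appendix A.1. $\square$

**Lemma 4.** *We have $G(x,s)\ge0$ whenever $x\le(1+\sqrt s)^2$. For each $x\ge1$, the function $G(x,\cdot)$ is convex.*

*Proof.* See Appendix A.2. $\square$

**Lemma 5.** *For all $s\in[0,1)$, we have $\kappa_-(s)-\kappa_+(s)\ge0.2\log(1-s)+10^{-4}s$.*

*Proof.* See Appendix A.3. $\square$

We can now state the two bounds.

**Theorem 1.** *Every $\sigma\in\{\pm1\}^n$ satisfies*

$$
g(0.6\,\sigma)\ \ge\ a^\top\sigma+0.5\operatorname{cut}(\sigma)+\operatorname{tr}\kappa_-(M^2), \tag{2}
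$$

$$
0.6\,g(\sigma)\ \le\ a^\top\sigma+0.425\operatorname{cut}(\sigma)+\operatorname{tr}\kappa_+(M^2). \tag{3}
$$

*Proof.* By Lemma 2 with $\theta=0.6$, the slack in (2) equals $\sum_i\sum_j\Pi_{ij}F(x_i,s_j)$. Fix $i$ and apply Lemma 3. If $x_i\ge1$, every term of the inner sum is nonnegative. If $x_i<1$, Jensen's inequality bounds the inner sum below by $F(x_i,\bar s_i)$. This is nonnegative because $x_i\ge(1-0.6\sqrt{\bar s_i})^2$.

By Lemma 2 with $\theta=1$, the slack in (3) equals $\sum_i\sum_j\Pi_{ij}G(x_i,s_j)$. Fix $i$ and apply Lemma 4. If $x_i\le1$, every term is nonnegative. If $x_i>1$, the inner sum is at least $G(x_i,\bar s_i)$, which is nonnegative because $x_i\le(1+\sqrt{\bar s_i})^2$. $\square$

## 3. Rounding Algorithm and its Approximation Guarantee

In this section, we relax the right-hand side of (3) and round the relaxation against (2). Consider the semidefinite program

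$$
\text{(SDP)}\qquad
\begin{aligned}
\max_{\mu,X}\quad&a^\top\mu+0.425\sum_{i\ne j}M_{ij}^2\,\frac{1-X_{ij}}2\\
\text{s.t.}\quad&X\succeq\mu\mu^\top,\qquad \operatorname{diag}(X)=\mathbf 1,\\
&|\mu_i+\mu_j|\le1+X_{ij},\qquad|\mu_i-\mu_j|\le1-X_{ij}\qquad(i\ne j).
\end{aligned} \tag{4}
$$

Each pair $(\sigma,\sigma\sigma^\top)$ is feasible. The feasible region is bounded and has the relative interior point $(0,I)$. Hence a feasible $\varepsilon$-optimal solution can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

We use the following published rounding guarantee, whose constant was established with computer assistance. Let $\Phi$ be the standard normal distribution function.

**Lemma 6** (Raghavendra and Tan 2012; see also Austrin et al. 2016). *Let $(\mu,X)$ be feasible for (4), and draw $\zeta\sim\mathcal N(0,X-\mu\mu^\top)$. If $|\mu_i|=1$, set $\sigma_i=\mu_i$. Otherwise, set $\sigma_i=1$ when $\zeta_i\le\sqrt{1-\mu_i^2}\,\Phi^{-1}\big(\frac{1+\mu_i}{2}\big)$, and $\sigma_i=-1$ when not. Then, for all $i,j$,*

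$$
\mathbb E\sigma_i=\mu_i,\qquad \mathbb P[\sigma_i\ne\sigma_j]\ge0.85\cdot\frac{1-X_{ij}}2 .
$$

**Algorithm 1. Rounding Algorithm for LDM**

1. **Input:** a rational matrix $L\succ0$. If $L=I$, return $\emptyset$.
2. Compute $M$ and $a$, and let $\varepsilon:=5\cdot10^{-5}\operatorname{tr}M^2$.
3. Find a feasible $\varepsilon$-optimal solution $(\mu,X)$ of SDP (4).
4. Draw $\sigma$ as in Lemma 6.
5. Apply Lemma 1(ii) to $y=0.6\,\sigma$ to obtain $\widehat\sigma$.
6. **Output:** $\widehat S=\{i:\widehat\sigma_i=1\}$.

**Theorem 2.** *Algorithm 1 runs in polynomial time, and*

$$
\mathbb E f(\widehat S)\ \ge\ \tfrac35f^*+\tfrac15\log\det L .
$$

*In particular, it is a 3/5-approximation algorithm for LDM whenever $\det L\ge1$.*

*Proof.* Let $\sigma^*$ be the sign vector of an optimal set. Then

$$
\begin{aligned}
\mathbb E\,g(\widehat\sigma)
&\ge\mathbb E\big[a^\top\sigma+0.5\operatorname{cut}(\sigma)\big]+\operatorname{tr}\kappa_-(M^2)\\
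&\ge a^\top\sigma^*+0.425\operatorname{cut}(\sigma^*)-\varepsilon+\operatorname{tr}\kappa_-(M^2)\\
&\ge0.6\,g(\sigma^*)-\varepsilon+\operatorname{tr}\kappa_-(M^2)-\operatorname{tr}\kappa_+(M^2)\\
&\ge0.6\,g(\sigma^*)+0.2\log\det(I-M^2)+\varepsilon .
\end{aligned} \tag{5}
$$

The first inequality uses Lemma 1(ii) and (2). The second uses Lemma 6, the identity $0.5\cdot0.85=0.425$, and $\varepsilon$-optimality. The third is (3), and the last is Lemma 5.

Subtract $\log\det(I-M)$ from both sides. The claim then follows from Lemma 1(i) and $\det L=\det(I+M)/\det(I-M)$.

The spare $\varepsilon$ in (5) covers finite precision. Since $|g(0.6\sigma)|\le n$, it suffices to perform Step 4 to total variation distance $\varepsilon/(2n)$. $\square$

We add three remarks on Theorem 2.

(i) Let $f_{\min}:=\min_Sf(S)$. Since $\frac12\log\det L=\frac12(f(\emptyset)+f([n]))\ge f_{\min}$, every $L\succ0$ satisfies $\mathbb E f(\widehat S)-f_{\min}\ge\frac35(f^*-f_{\min})$.

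(ii) Suppose that $\det L\ge1$. By Markov's inequality applied to $f^*-f(\widehat S)$, the best of $O(\eta^{-1}\log(1/\delta))$ runs has value at least $(\frac35-\eta)f^*$ with probability $1-\delta$.

(iii) By Lemma 1, the guarantee also holds for maximizing the softmax extension over the cube. It thus improves the ratio 1/2 of Bian et al. (2019) and Niazadeh et al. (2020) for that objective.

## 4. Limits of Approximation

We first explain why a sign condition is needed.

**Proposition 1.** *Unless P = NP, no polynomial-time algorithm achieves a positive constant ratio for LDM on all $L\succ0$.*

*Proof.* Let $A$ be the adjacency matrix of a graph, and set $L=(1+t^2/2)I+tA$ with $t=n^{-5}$. Expanding the logarithm gives

$$
f(S)=\tfrac{t^2}{2}\big(|S|-2e(S)+O(1/n)\big),
$$

where $e(S)$ counts the edges inside $S$. Deleting one endpoint of each such edge leaves an independent set of size at least $|S|-2e(S)$. A constant ratio for LDM would therefore give one for maximum independent set, contradicting Zuckerman (2007). $\square$

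We now turn to nonnegative objectives. The use of pairwise independence to obtain hardness follows Austrin and Mossel (2009).

Fix $k\ge1$ and $m=4^k$. For $x=(x',x'')\in\mathbb F_2^k\times\mathbb F_2^k$, let $Q(x)=x'\cdot x''$. Let $B(x,w)=Q(x+w)+Q(x)+Q(w)$ be the associated nondegenerate bilinear form. The $m\times m$ matrix $H_{xw}=2^{-k}(-1)^{B(x,w)}$ is symmetric and orthogonal, with all diagonal entries equal to $2^{-k}$. Define

$$
\psi(y):=\frac1m\log\det\Big(I+\tfrac23\operatorname{Diag}(y)H\Big),\qquad y\in[-1,1]^m,
\qquad \gamma:=\tfrac13\log\tfrac{35}{27}.
$$

**Lemma 7.** *(i) If the coordinates of $y$ are independent and identically distributed, then $\mathbb E\psi(y)\le2^{-k}$.*

*(ii) There is a pairwise independent distribution on $\{\pm1\}^m$ with identical marginals under which $\mathbb E\psi\ge\gamma-2\cdot4^{-k}$.*

*Proof.* See Appendix A.4. $\square$

A *$\psi$-instance* is a list of $m$-tuples of variables. The value of an assignment is the average of $\psi$ over the list, and $\operatorname{opt}$ denotes the largest value of an assignment with entries in $[-1,1]$. Such instances embed into LDM.

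**Lemma 8.** *Fix $k$ and $\eta>0$, and let $\beta:=\frac12\log\frac95$. From a $\psi$-instance, one can construct in randomized polynomial time a rational matrix $L\succ0$ of some order $n$ such that, with probability at least 0.9, we have $f\ge0$ and*

$$
\big|f^*/n-\beta-2^{-k-1}\log5-\operatorname{opt}\big|\le3\eta .
$$

*Proof.* See Appendix A.5. $\square$

We also need the following theorem of Raghavendra (2008). Fix a payoff function on a finite alphabet. The *basic semidefinite relaxation* of an instance chooses a distribution over assignments to each tuple, and a vector for each variable–label pair. The vectors of each variable sum to one common unit vector, and inner products within a tuple equal the corresponding probabilities. Suppose some instance has relaxation value at least $c_1$ and optimum at most $c_0$. Then, under the Unique Games Conjecture (Khot 2002), it is NP-hard for every $\eta>0$ to distinguish optimum at least $c_1-\eta$ from optimum at most $c_0+\eta$. Weighted tuples can be replaced by repeated ones at an arbitrarily small loss.

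**Theorem 3.** *Assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. Then no randomized polynomial-time algorithm achieves a constant expected ratio greater than*

$$
\frac{\beta}{\beta+\gamma}\approx0.7726
$$

*for LDM, even when $f\ge0$.*

*Proof.* Fix $\eta\in(0,1/2)$ and choose $k$ with $2^{-k}\le\eta$. As the alphabet, take a finite grid in $[-1,1]$ that contains $\pm1$ and is fine enough that rounding to it changes $\psi$ by at most $\eta$.

Consider the instance consisting of all $m$-tuples of distinct variables among $N$. By Lemma 7(i), its optimum is at most $\eta+O(m^2/N)$.

Now give each tuple the distribution of Lemma 7(ii). As vectors, use the label indicators in $L^2$ of the product distribution with the same marginals. Pairwise independence makes this solution feasible, and its value is at least $\gamma-\eta$.

Taking $N$ large, Raghavendra's theorem shows that it is NP-hard to distinguish $\operatorname{opt}\ge\gamma-O(\eta)$ from $\operatorname{opt}\le O(\eta)$. Lemma 8 maps these cases to

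$$
f^*\ge(\beta+\gamma-O(\eta))\,n\qquad\text{and}\qquad f^*\le(\beta+O(\eta))\,n,
$$

with absolute implied constants. For small $\eta$, repeated runs of an algorithm with a larger ratio would distinguish them, as in remark (ii) above. $\square$

## 5. Extension to Strongly Rayleigh Distributions

In this section, we extend Theorem 2 beyond determinants. A distribution $\nu$ on subsets of $[n]$ is *strongly Rayleigh* if its generating polynomial $\sum_T\nu(T)\prod_{i\in T}z_i$ is *stable*, that is, nonzero whenever all $z_i$ have positive imaginary part. This class contains all DPPs.

We use three published facts.

(a) Strongly Rayleigh distributions have nonpositive pairwise covariances (Borcea et al. 2009).

(b) The homogenization of a stable polynomial with nonnegative coefficients is stable. Fixing variables at real values gives a stable or zero polynomial (Borcea et al. 2009).

(c) Let $h(z_0,z_1,z_2)$ be a real form of degree $n$ with $h(1,0,0)=1$ that is real-rooted in $z_0$ for all real $z_1,z_2$. Then $h=\det(z_0I+z_1A_1+z_2A_2)$ for real symmetric $n\times n$ matrices $A_1,A_2$ (Helton and Vinnikov 2007, Lewis et al. 2005).

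Assume that $\nu(\emptyset)\nu([n])>0$, and define

$$
p(y):=\sum_T\nu(T)\prod_{i\in T}(1+y_i)\prod_{i\notin T}(1-y_i).
$$

**Lemma 9.** *For each $\sigma\in\{\pm1\}^n$, there is a symmetric matrix $M_\sigma$ with $\|M_\sigma\|<1$ such that $p(y)=\det(I+\operatorname{Diag}(y)M_\sigma)$ for all $y$ in the span of $\mathbf1$ and $\sigma$.*

*Proof.* See Appendix A.6. $\square$

**Theorem 4.** *Let $\nu$ be strongly Rayleigh with $\nu(\emptyset)\nu([n])>0$. Given an exact evaluation oracle for its generating polynomial, a randomized polynomial-time algorithm finds $\widehat S$ with*

$$
\mathbb E\log\nu(\widehat S)\ \ge\ \tfrac35\max_S\log\nu(S)+\tfrac15\log\big(\nu(\emptyset)\,\nu([n])\big).
$$

*Proof.* Let $g=\log p$, and consider the rational functions $r_i(u):=\partial_ip(u\mathbf1)/p(u\mathbf1)$. Run Algorithm 1 with

$$
a_i:=0.175\big(r_i(0)+\tfrac12r_i''(0)\big)+0.425\operatorname{Re}r_i(\sqrt{-1})
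$$

and with $w_{ij}:=-\partial_i\partial_jg(0)$ in place of $M_{ij}^2$. These numbers can be computed by interpolation. For $i\ne j$, fact (a) gives $w_{ij}\ge0$.

Differentiating the identity in Lemma 9 gives

$$
\sum_i\sigma_ir_i(u)=\operatorname{tr}\big(\operatorname{Diag}(\sigma)M_\sigma(I+uM_\sigma)^{-1}\big),
\qquad
\sum_{\sigma_i\ne\sigma_j}w_{ij}=\sum_{\sigma_i\ne\sigma_j}(M_\sigma)_{ij}^2 .
$$

Hence $g(\sigma)$, $g(0.6\sigma)$, $a^\top\sigma$ and $\operatorname{cut}(\sigma)$ all equal their counterparts for $M_\sigma$.

The spectrum of $M_\sigma$ is determined by $p(u\mathbf1)$, so it does not depend on $\sigma$. Thus (2) and (3) hold for every $\sigma$ with common trace terms, and $\varepsilon$ is computed from $\operatorname{tr}M_\sigma^2=\sum_{i,j}w_{ij}$. If this trace is zero, then $\nu$ is uniform and any set will do.

Since $p$ is affine in each coordinate, Lemma 1(ii) applies and (5) follows. To finish, use $p(\sigma)=2^n\nu(S)$ and $\det(I-M_\sigma^2)=p(\mathbf1)p(-\mathbf1)=4^n\nu(\emptyset)\nu([n])$. $\square$

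## 6. Conclusion

This paper shows that the ratio 1/2, although optimal for general submodular functions, is not optimal for MAP inference in DPPs. One semidefinite program, followed by shrinking and coordinate rounding, achieves 3/5, and the guarantee extends to strongly Rayleigh distributions. We have not determined the exact threshold. Under the assumptions of Theorem 3, it lies between 0.6 and 0.773. Closing this gap and handling cardinality constraints remain open.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

Here $x=1+1.2z+0.36s$ and

$$
F=\tfrac12\log x-\omega z+\tfrac12z^2-0.18s+0.04s^2 .
$$

Note that $\omega(0)=0.6$, $\omega'\ge-0.25$ and $\omega''>0$. For fixed $s$, we have $F_z=0.6/x-\omega+z$ and $F_{zz}=1-0.72/x^2$. The proof has three steps.

**Step 1. The range $x\ge1$.** On this range, $F_{zz}\ge0.28$. Define

$$
A(s):=0.04-\frac{0.0648}{2+0.36s},\qquad
C(s):=1-\frac{0.72}{(1+0.36s)^2},
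$$

$$
b(s):=\frac{0.216}{1+0.36s}+0.175-\frac{0.425}{1+s}.
$$

At $z=0$ we have $F_z=-s\,b(s)$. We also have $F\ge s^2A(s)$ there, by the bound $\log(1+u)\ge u-u^2/(2+u)$ for $u\ge0$. On $[0,1]$, the function $b$ is increasing and concave, since $b'\ge0.425/4-0.07776>0$ and $b''\le0.056-0.85/8<0$.

If $b(s)\le0$, then $|b(s)|\le|b(0)|=0.034$. Strong convexity gives $F\ge s^2(0.0076-0.034^2/0.56)\ge0$.

If $b(s)>0$, the minimum over $x\ge1$ lies in $z\ge0$, where $F_{zz}\ge C(s)$. Thus $F\ge s^2(A-b^2/(2C))$, and it suffices to show that $b\le\sqrt{2AC}$.

Since $A$ and $C$ are positive and concave, $\sqrt{2AC}$ is concave. It exceeds $0.065$ at $s=0$ and $0.123$ at $s=1$. The tangent to $b$ at $s=1$ is below $0.058$ at $s=0$ and below $0.122$ at $s=1$. This tangent therefore lies between $b$ and $\sqrt{2AC}$ on $[0,1]$.

**Step 2. The range $(1-0.6\rho)^2\le x\le1$, where $\rho=\sqrt s>0$.** The derivative $F_z$ is convex in $z$, and at $x=1$ it equals $0.6-\omega-0.3s\le0$. So $F_z$ can change sign only from positive to negative, and $F$ is minimized at an endpoint.

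Step 1 covers $x=1$. At the other endpoint, $z=-\rho$ and

$$
F=\log(1-0.6\rho)+0.6\rho+0.32\rho^2-0.25\rho^3+0.04\rho^4+\frac{0.425\rho^5}{1+\rho^2}.
$$

Bounding the tail of the logarithmic series by $\rho^5$ times its value at $\rho=1$ gives

$$
\log(1-0.6\rho)\ge-0.6\rho-0.18\rho^2-0.072\rho^3-0.0324\rho^4-0.032\rho^5 .
$$

Consequently,

$$
\frac{1+\rho^2}{\rho^2}F\ \ge\ R(\rho):=0.14-0.322\rho+0.1476\rho^2+0.071\rho^3+0.0076\rho^4-0.032\rho^5 .
$$

On $[0,1]$, we have $R''=0.2952+0.426\rho+0.0912\rho^2-0.64\rho^3>0$. Since $R(0.8)>0.005$ and $|R'(0.8)|<0.001$, the tangent at $0.8$ shows that $R>0$.

**Step 3. Convexity.** For fixed $x\le1$, we have $z\le0$ and $\partial z/\partial s=-0.3$. Hence

$$
\partial_s^2F=-\omega''z+0.6\,\omega'+0.17\ge0.02>0. \qquad\square
$$

### A.2. Proof of Lemma 4

Substituting $z=(x-q)/2$ and Definition 1 gives

$$
\frac{G(x,s)}{0.3}=qx-1-\log(qx)-\frac{17}{48}\Big(x-\frac1q\Big)^2 .
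$$

The second derivative in $q$ is $q^{-4}\big(q^2+\frac{17}{12}xq-\frac{17}{8}\big)$, which is positive for $x\ge1$. This proves the convexity.

For nonnegativity, we use the inequality

$$
w-1-\log w\ge\frac{(w-1)^2}{1+7w/6}\qquad(w>0).
$$

It holds because the difference of the two sides vanishes at $w=1$ and has derivative

$$
\frac{(w-1)(7w^2-30w+36)}{w(6+7w)^2},
$$

which has the sign of $w-1$.

Taking $w=qx$, it remains to show that $\frac{17}{48}(1+\frac76qx)\le q^2$. Since $x\le(1+\sqrt s)^2\le\frac{14}9+\frac{14}5s$, it suffices that

$$
\frac{17}{48}\Big[1+\frac76(1+s)\Big(\frac{14}9+\frac{14}5s\Big)\Big]-(1+s)^2\le0 .
$$

The left-hand side is a convex quadratic in $s$. It equals $\frac{323}{324}-1<0$ at $s=0$ and $\frac{25619}{6480}-4<0$ at $s=1$. $\square$

### A.3. Proof of Lemma 5

Let $\Delta:=\kappa_--\kappa_+-0.2\log(1-s)$. The case $s=0$ is immediate, so assume $s>0$.

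In the series of $0.3\log(1+s)-0.2\log(1-s)$, the coefficient of $s^j$ is $0.5/j$ for odd $j$ and $-0.1/j$ for even $j$. Pairing each odd term with the next one gives

$$
0.3\log(1+s)-0.2\log(1-s)\ge\frac s2-\frac{s^2}{20}+\frac{s^3}6-\frac{s^4}{40}+\frac{s^5}{12}.
$$

Together with $1-q^{-2}=2s-3s^2+(4s^3+3s^4)/q^2$, this yields

$$
\begin{aligned}
\frac{q^2\Delta}{s}
&\ge q^2\Big(0.005+0.035s+\frac{s^2}6-\frac{s^3}{40}+\frac{s^4}{12}\Big)-0.425s^2-0.31875s^3\\
&\ge0.0005+s^2\big(J(s)-0.1834\big),
\end{aligned}
$$

where

$$
J(s):=\frac{0.0045}{s^2}+\frac{0.045}{s}+0.024s+0.2s^2+0.14s^3+0.08s^4 .
$$

The function $J$ is convex, with $J(0.45)>0.189$ and $|J'(0.45)|<0.003$. Hence $J>0.187$ on $(0,1)$, and $\Delta\ge0.0005s/q^2\ge10^{-4}s$. $\square$

### A.4. Proof of Lemma 7

**Part (i).** Let $u$ be the common mean. The determinant is affine in each coordinate, so Jensen's inequality gives

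$$
\mathbb E\psi(y)\le\psi(u\mathbf1)\le\tfrac23u\operatorname{tr}H/m\le2^{-k}.
$$

**Part (ii).** For $c\in\mathbb F_2^{2k}$, let $\sigma^c_x=(-1)^{Q(x+c)}$ and $D=\operatorname{Diag}(\sigma^c)$. Using $\sum_x(-1)^{Q(x)}=2^k$ and the definition of $B$, we obtain

$$
(HDH)_{xw}=2^{-k}(-1)^{Q(x+w)+B(c,\,x+w)}=(DHD)_{xw}.
$$

Hence $(DH)^3=I$. Since $DH$ is real with trace 1, each primitive cube root of unity is an eigenvalue of multiplicity $(m-1)/3$. Therefore

$$
\det\big(I+\tfrac23DH\big)=\tfrac53\big(\tfrac{35}{27}\big)^{(m-1)/3},
$$

and $\psi(\sigma^c)\ge\gamma$.

For uniform $c$, each coordinate of $\sigma^c$ has mean $2^{-k}$. For $x\ne w$, we have $\mathbb E\sigma^c_x\sigma^c_w=\pm\mathbb E(-1)^{B(c,x+w)}=0$.

Now output $-\mathbf1$ with probability $t$, and $\sigma^c$ otherwise. Each coordinate has mean $(1-t)2^{-k}-t$, and each product of two distinct coordinates has mean $t$. By continuity, some $t\in(0,4^{-k})$ satisfies $t=((1-t)2^{-k}-t)^2$, which makes the coordinates pairwise independent. Since $\psi\ge-\log3$ and $\gamma+\log3<2$, the claim follows. $\square$

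### A.5. Proof of Lemma 8

**Step 1. Construction.** Suppose the instance has $E$ tuples and $N$ variables, each occurring in some tuple. Repeat each tuple $r$ times, where $r$ is $E$ plus a large constant depending on $k$ and $\eta$.

Create one coordinate for each position of each copy, so that $n=Emr$. Let $M_0$ be the direct sum of one block $\frac23H$ per copy. For each variable $v$, let $V_v$ be the set of coordinates at which $v$ occurs. Then $|V_v|\ge r$ and $N\le n/r$.

Let $U=\bigoplus_vU_v$, where the $U_v$ are independent Haar-distributed rotations of $\mathbb R^{V_v}$. Set

$$
M=U^\top M_0U,\qquad L=(I+M)(I-M)^{-1}.
$$

The eigenvalues of $M$ are $\pm\frac23$, and those of $L$ are $5^{\pm1}$. Hence $\log L=\frac32(\log5)M$ and

$$
-\log\det(I-M)=n\big(\beta+2^{-k-1}\log5\big).
$$

If $y$ is constant on each $V_v$, then $\operatorname{Diag}(y)$ commutes with $U$, and $g(y)/n$ is the value of the corresponding assignment. Lemma 1(ii) thus gives $\max_\sigma g(\sigma)\ge n\operatorname{opt}$.

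**Step 2. The expected value of a fixed set.** Fix $\sigma$. By Haar invariance under signed permutations of determinant one, $\mathbb E_Ue^{g(\sigma)}$ depends only on the number of $+1$ entries in each $V_v$.

Let $y$ equal the average of $\sigma$ on each $V_v$, and let $\tau$ have independent signs with mean $y$. A binomial distribution with an integer mean has a mode at that mean. So $\tau$ has the same counts as $\sigma$ with probability at least $(n+1)^{-N}$. Since $\mathbb E_\tau e^{g(\tau)}=e^{g(y)}\le e^{n\operatorname{opt}}$ for every $U$, we obtain

$$
\mathbb E_Ug(\sigma)\le\log\mathbb E_Ue^{g(\sigma)}\le n\operatorname{opt}+N\log(n+1)\le n(\operatorname{opt}+\eta).
$$

**Step 3. Concentration.** We use Theorem 5.17 of Meckes (2019). Consider a function of independent Haar rotations of orders at least $r$ that is $\Lambda$-Lipschitz in the Frobenius norm. It exceeds its mean by $t$ with probability at most $\exp(-(r-2)t^2/(24\Lambda^2))$.

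Whenever $\|M\|\le\frac23$, we have $\|(I+\operatorname{Diag}(\sigma)M)^{-1}\|_F\le3\sqrt n$. The map $U\mapsto M$ is $\frac43$-Lipschitz, so $g(\sigma)$ is $4\sqrt n$-Lipschitz in $U$. A union bound gives

$$
\mathbb P\Big[\max_\sigma g(\sigma)>n(\operatorname{opt}+2\eta)\Big]\le2^ne^{-(r-2)\eta^2n/384}\le0.04 .
$$

**Step 4. Nonnegativity and rationality.** Each $M_{ii}$ has mean $\frac23\,2^{-k}$ and is 2-Lipschitz in $U$. By the same theorem, all diagonal entries are at least $\frac13\,2^{-k}$, except with probability at most $ne^{-(r-2)4^{-k}/864}\le0.04$.

Let $(w_j)$ be an orthonormal eigenbasis of $L_S$, extended by zeros. Jensen's inequality gives

$$
f(S)=\sum_j\log(w_j^\top Lw_j)\ge\sum_jw_j^\top(\log L)w_j=\sum_{i\in S}(\log L)_{ii}\ge|S|\,2^{-k-1}\log5 .
$$

Finally, compute a symmetric rational approximation of $L$ with entrywise error at most $n^{-3}$. Orthogonalizing Gaussian matrices of finite precision does this in polynomial time, with failure probability at most $0.02$. Since $L\succeq I/5$, each $f(S)$ changes by $O(|S|/n^2)$. This preserves $f\ge0$ and changes $f^*/n$ by at most $\eta$. Combining Steps 1 and 3 with Lemma 1(i) completes the proof. $\square$
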